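# How Few Pulls Does Asynchronous Federated Learning Need?

Claude

*Autonomous unpublished manuscript*

***Abstract*—In buffered asynchronous federated learning, clients push stale updates to the server. PORT adds a second channel, through which the server pulls an update urgently, but its convergence theorem uses this channel only to cap staleness.**

We determine how much a limited supply of pulls can accelerate nonconvex training. In our model, clients are sampled independently and have smooth objectives with bounded noise and dissimilarity. A push reports a minibatch gradient at one model, and a pull reports minibatch gradients at two. For every rate and latency of the two channels, we give a mechanism, TAWNY, and a lower bound for all randomized servers in this model. The two match up to an absolute constant when the target error is small and the dimension and population are large. One immediate pull per round reduces the cost of a staleness bound $\Omega$ from linear to $\sqrt\Omega$. With as many pulls as pushes, even equally stale ones, client heterogeneity leaves the leading $T^{-1/2}$ term of the rate. We also show that the rate stated for PORT fails for its own aggregation weights.

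## I. INTRODUCTION

Federated learning trains a shared model on devices that differ in both data and speed. To avoid waiting for the slowest device, buffered mechanisms such as FedBuff [2] aggregate $K$ updates per round and accept that some are *stale*. PORT, due to Su and Li [1], bounds staleness by $\Omega$ through a *push-pull* design: clients normally push their updates, and the server pulls the overdue ones.

For $T$ rounds and $E$ local steps, the main theorem of [1] and its corollary state that the average squared gradient norm is of order

$$
\frac{1}{\sqrt{TKE}}+\frac{E(K^2\Omega^2+1)(\sigma^2+\delta^2+G^2)}{T}.\tag{1}
$$

Here $\sigma$ bounds local noise, $\delta$ bounds client dissimilarity, and $G$ bounds the gradients. The number of pulls does not appear. Yet pulls are the expensive part of such a design, since the server waits for them. We ask what rate can be achieved with $J$ pulls per round, each answered within $\omega$ rounds.

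We change PORT's messages in two ways. A client averages its $E$ stochastic gradients at the model it receives, without moving that model. A pull goes to a newly sampled client and carries two models. Within this model, we make three contributions.

*First,* we design TAWNY, which needs no bound $G$ and allows delays to depend on client data. Suppress the smoothness constant and the initial gap, and write $\nu^2=\delta^2+\sigma^2/E$. For $J\ge1$ and $T\gtrsim\Omega+1$, its rate is

$$
\frac{\sigma}{\sqrt{JET}}+\Big(\frac{\nu}{\sqrt{JK}\,T}\Big)^{2/3}+\frac{\omega+1+\sqrt{(\Omega+1)/J}}{T}+\frac{\nu^2}{KT}.
$$

*Second,* we prove that the round complexity of TAWNY is optimal for every $K$, $J$, $E$ and $\omega\le\Omega$, for small target error and large dimension and population. This is our main technical result. It allows arbitrary aggregation rules, and it holds even when every client objective is smooth.

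*Finally,* we show by a one-dimensional example that (1) is false for PORT. The aggregation rule therefore has to change before any vanishing rate can hold in general.

Section II reviews earlier work, and Section III sets out the model and the example. Section IV analyzes TAWNY, Section V proves the lower bound, and Section VI concludes.

## II. PRELIMINARIES AND RELATED WORK

**Buffered aggregation.** SEAFL [3] states a bound of the form (1) for a related weighting rule. Toghani and Uribe [4] removed bounded gradients from the analysis of FedBuff, retaining a term of order $\Omega^2/T$. The refined FedBuff bound of Wang *et al.* [5], as tabulated in [6], is

$$
\frac{\sigma^2+E\delta^2}{\sqrt{KET}}+\frac{E\bar\Omega\Omega\delta^2+\Omega\sigma^2}{T},
$$

where $\bar\Omega$ is the mean staleness. Linear dependence on delay is known for delayed and asynchronous SGD [7], [8]. When these methods sample heterogeneous clients, $\delta$ remains in the $T^{-1/2}$ term.

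**Mechanisms that revisit every client.** Cached updates [5], [6] and the time-optimal methods of [9], [10] remove this heterogeneity term. They rely on repeated reports from the whole population. Our bounds do not depend on the population size.

**Variance reduction.** Tracking a gradient through differences is the idea of SARAH [11] and SPIDER [12], and nested reference points appear in SNVRG [13]. TAWNY uses both ideas, together with the descent inequality used for PAGE [14]. Without delays or local noise, and with $J=K$, it recovers the known SPIDER rate. Synchronous federated versions appear in [15], [16]. Freya PAGE [17] treats asynchronous workers that share their data.

**Lower bounds.** We build on the randomly rotated chains of Carmon *et al.* [18] and the treatment of delays by Woodworth *et al.* [19]. From Arjevani *et al.* [20] we take the idea of making the mean objective smoother than its samples. Their $\varepsilon^{-3}$ bound assumes only mean-square smoothness, and it charges equally for queries at one point and at two. Our client perturbations are random Fourier features [21].

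**Open challenges.** To our knowledge, these works do not determine the complexity when reports at one model and reports at two models have separate budgets and separate latencies.

## III. DESIGN SPACE AND A MOTIVATING OBSERVATION

We minimize $f=\mathbb E_kf_k$ over $\mathbb R^d$, where $k$ is a random client and $f(w_0)-\inf f\le\Delta$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants. We use the assumptions of [1], read as statements about gradients, and omit its gradient bound.

**Assumption 1** (Smoothness)**.** *Every $\nabla f_k$ is $L$-Lipschitz.*

**Assumption 2** (Local noise)**.** *Stochastic gradients are unbiased for $\nabla f_k$. Their variance, averaged over clients, is at most $\sigma^2$ at every model.*

**Assumption 3** (Dissimilarity)**.** *For every $w$, $\mathbb E_k\|\nabla f_k(w)-\nabla f(w)\|^2\le\delta^2$.*

A *report* $g_k(w)$ is the mean of $E$ fresh stochastic gradients of client $k$ at $w$.

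**Definition 1** (Push-pull mechanism)**.** *Fix integers $K\ge1$ and $0\le\omega\le\Omega$, and a real $J\ge0$. At the start of each round $\tau=1,\dots,T$, the server may send requests of two kinds, each to an independently sampled client.*

- *A push request carries one model, and its report arrives by the end of round $\tau+\Omega$. At most $K$ are sent per round.*
- *A pull carries two models, and the client's reports at both arrive by the end of round $\tau+\omega$. At most $JT$ are sent in total.*

*The requests and the final output $\hat w$ may be arbitrary randomized functions of the reports received.*

**Why the interference discount must go.** PORT weights an update by its cosine similarity with the previous global step. The weight then depends on the update, which creates a bias.

**Proposition 1.** *Let PORT use its recommended parameters $\alpha=3$ and $\beta=1$, with $K=2$ independently sampled clients per round, zero staleness, fixed $E$, and learning rate $\eta=1/\sqrt{TKE}$. There is a fixed problem with bounded gradients, satisfying Assumptions 1–3, on which*

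$$
\liminf_{T\to\infty}\frac1T\sum_{\tau<T}\mathbb E|f'(w_\tau)|^2\ge\frac1{16}.
$$

*Proof.* Let $f'(w)=\frac14\max\{-1,\min\{w,1\}\}$ and $w_0=2$. Take four clients with equal data sizes and exact gradients, each differing from $f$ by a linear function. On $[1,\infty)$, three have derivative $-25$ and one has derivative $76$.

While all iterates stay in this interval, $w_{\tau+1}=w_\tau-E\eta v_\tau$, where $v_\tau$ is the weighted mean of the two sampled derivatives. A derivative has unnormalized weight $4$ if its sign agrees with $v_{\tau-1}$, and $3$ otherwise. A mixed pair thus gives $229/7$ if $v_{\tau-1}>0$, and $128/7$ otherwise. Both are positive, so the signs of the sequence defined by this rule are independent, and positive with probability $7/16$. After the initial rounds,

$$
\mathbb Ev_\tau=\frac{76-9\cdot25}{16}+\frac6{16}\Big(\frac7{16}\cdot\frac{229}7+\frac9{16}\cdot\frac{128}7\Big)=-\frac{79}{896}.
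$$

The sequence is $1$-dependent, so its partial sums tend to $-\infty$ and have a finite supremum almost surely. Their law does not involve $\eta$. As $\eta\to0$, all global and local iterates therefore stay in $[1,\infty)$ with probability tending to one, and there $f'=1/4$. □

## IV. TAWNY: DESIGN AND ANALYSIS

### A. Anchors and Checkpoints

TAWNY uses large batches to measure the gradient occasionally, and pulls to track how it changes. Its parameters are positive integers $q$, $b$ and $n$, and we put $m=q^2$. It takes steps $w_{t+1}=w_t-v_t/(2L)$, each of which may span several rounds.

If $m$ divides $t$, step $t$ is an *anchor*, and $v_t$ is the mean of $n$ reports at $w_t$. Otherwise, let $\pi(t)$ be the largest multiple of $q$ strictly below $t$, and set

$$
v_t=v_{\pi(t)}+\frac1{b_t}\sum_{i=1}^{b_t}\big(g_{k_i}(w_t)-g_{k_i}(w_{\pi(t)})\big).\tag{2}
$$

Each summand is one pull. Multiples of $q$ are *checkpoints* and use $b_t=qb$, while other steps use $b_t=b$. Checkpoints are needed because local noise does not cancel in a difference, and would accumulate if every step were linked to the preceding one. The output is a uniformly chosen iterate.

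### B. Scheduling the Two Channels

A batch of $p$ pulls is spread over $\lceil p/J\rceil$ rounds and is complete after $\omega+\lceil p/J\rceil$ rounds. This respects the pull budget. A batch of $p$ pushes takes $\Omega+\lceil p/K\rceil$ rounds. An anchor uses whichever channel is faster.

Every batch is used in full. The order of arrival therefore has no effect, even if it depends on client data.

### C. Convergence Analysis

For a target $\varepsilon>0$, define

$$
N=\frac{L\Delta}{\varepsilon^2},\qquad S=1+\frac{\sigma^2}{E\varepsilon^2},\qquad B=S+\frac{\delta^2}{\varepsilon^2},
$$

$$
H=\min\Big\{\Omega+1+\frac BK,\ \omega+1+\frac BJ\Big\},\qquad U=\omega+1+\frac SJ+\sqrt{\frac HJ},
$$

with $1/0=\infty$. Up to constants, $H$ is the time needed for an anchor. The round complexity will be

$$
T^\star=N\min\{H,U\}.\tag{3}
$$

**Theorem 1** (Convergence rate)**.** *Under Assumptions 1–3, if $N\ge1$, then TAWNY with suitable parameters achieves $\mathbb E\|\nabla f(\hat w)\|^2\le\varepsilon^2$ in $O(T^\star+H)$ rounds.*

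*Proof.* Run $N'=\lceil8N\rceil$ steps with $n=\lceil4B\rceil$ and $b=m+\lceil16S\rceil$. Write $e_t=\mathbb E\|v_t-\nabla f(w_t)\|^2$ and $d_t=\mathbb E\|w_{t+1}-w_t\|^2$.

First, we bound the estimation error. At an anchor, $e_t\le\nu^2/n$. Given the past, the summands in (2) are independent and unbiased, with variance at most $L^2\|w_t-w_{\pi(t)}\|^2+2\sigma^2/E$. Hence

$$
e_t\le e_{\pi(t)}+\frac1{b_t}\Big(qL^2\sum_{i=\pi(t)}^{t-1}d_i+\frac{2\sigma^2}E\Big).
$$

Let $I$ consist of an anchor and the steps before the next anchor. A checkpoint $t\in I$ is joined to the anchor by fewer than $q$ links over disjoint intervals, so

$$
e_t\le\frac{\nu^2}n+\frac{L^2}b\sum_{i\in I}d_i+\frac{2\sigma^2}{Eb}.
$$

Every other step adds one link with batch size $b$, and each $d_i$ occurs in fewer than $q$ such links. Since $|I|\le m=q^2\le b$,

$$
\sum_{t\in I}e_t\le|I|\Big(\frac{\nu^2}n+\frac{4\sigma^2}{Eb}\Big)+\frac{2mL^2}b\sum_{i\in I}d_i\le\frac{|I|\varepsilon^2}2+2L^2\sum_{i\in I}d_i.\tag{4}
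$$

Second, smoothness and the identity $2\langle g,v\rangle=\|g\|^2+\|v\|^2-\|g-v\|^2$ give

$$
\mathbb E\|\nabla f(w_t)\|^2\le4L\,\mathbb E[f(w_t)-f(w_{t+1})]-2L^2d_t+e_t.
$$

On summing and applying (4), the terms $d_t$ cancel. The average over $t<N'$ is at most $4L\Delta/N'+\varepsilon^2/2\le\varepsilon^2$.

Finally, we count rounds. Each anchor takes at most $5H$. If $H\le U$, choose $q=1$, so that every step is an anchor and the total is $O(NH)$.

Otherwise $HJ>1$. Choose $q=\lceil(HJ)^{1/4}\rceil$, so that $m\asymp\sqrt{HJ}$. The steps that are not anchors use at most $2N'b$ pulls. The total number of rounds is at most

$$
5H\Big(1+\frac{N'}m\Big)+N'(\omega+1)+\frac{2N'b}J\lesssim H+NU.\qquad\square
$$

**Corollary 1.** *Under Assumptions 1–3, let $J\ge1$ and $T\ge C(\Omega+1)$ for a large absolute constant $C$. Within $T$ rounds, TAWNY achieves*

$$
\mathbb E\|\nabla f(\hat w)\|^2\lesssim\sigma\sqrt{\frac{L\Delta}{JET}}+\Big(\frac{L\Delta\nu}{\sqrt{JK}\,T}\Big)^{2/3}+\frac{L\Delta}T\Big(\omega+1+\sqrt{\frac{\Omega+1}J}\Big)+\frac{\nu^2}{KT}.
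$$

*Proof.* Let $\varepsilon^2$ be a large constant times the right side. If $\varepsilon^2>L\Delta$, return $w_0$, for which $\|\nabla f(w_0)\|^2\le2L\Delta$. Otherwise substitute $H\le\Omega+2+\nu^2/(K\varepsilon^2)$ into $H+NU$. Each resulting term is a small fraction of $T$, and Theorem 1 applies. □

Three consequences deserve mention.

**The staleness bound $\Omega$.** Take $\sigma=0$ and $\Omega+1\le B\le K(\Omega+1)$. Without pulls, $T^\star\asymp N(\Omega+1)$. With one immediate pull per round, $T^\star\asymp N\sqrt{\Omega+1}$.

**The heterogeneity $\delta$.** Take $J=K$ and $\omega=\Omega$, so that no request is faster than in [1]. The leading term is $\sigma\sqrt{L\Delta/(KET)}$, heterogeneity enters at order $(KT)^{-2/3}$, and staleness costs $L\Delta(\Omega+1)/T$.

**The pull rate $J$.** By (3), pulls give more than a constant gain exactly when $\omega+1+S/J\ll\Omega+1+B/K$.

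## V. TAWNY: OPTIMALITY

**Theorem 2** (Lower bound)**.** *There are absolute constants $c,C>0$ with the following property. Suppose that $N\ge C\sqrt B$ and $T<cT^\star$. In sufficiently large dimension, every mechanism of Definition 1 has $\mathbb E\|\nabla f(\hat w)\|^2>\varepsilon^2$ on some problem that satisfies Assumptions 1–3 and has finitely many clients, when pushes and pulls have delays exactly $\Omega$ and $\omega$.*

The condition $N\ge C\sqrt B$ holds for all small $\varepsilon$. It also implies $H\lesssim T^\star$, because either $H\le2(\omega+1)$ or $H\le2B/J$, and the latter gives $H\le\sqrt{2B}\sqrt{H/J}$. **The optimal round complexity in this regime is therefore $\Theta(T^\star)$.**

### A. An Objective with Hidden Directions

The objective hides orthonormal vectors $u_1,\dots,u_M$. The server learns about each one only after locating its predecessor accurately.

Let $\psi(t)=\min\{1,\max\{0,2t\}\}$ and $\Psi(t)=\int_0^t\psi$. Fix a smooth $\varphi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1/8]$ and $0$ on $[1/4,\infty)$. For a unit vector $u$, put $\Lambda_u(y)=\langle u,y\rangle\varphi(\|y\|)$. Choose an absolute $\kappa\in(0,1/32]$ such that $\kappa\varphi$ is $\frac12$-Lipschitz, $\|\kappa\nabla\Lambda_u\|\le1/32$, and $\kappa\nabla\Lambda_u$ is $1$-Lipschitz.

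Set $\theta=\kappa/(12M)$ and $t_i(x)=\langle u_i,x\rangle-\theta\sqrt{1+\|x\|^2}$. For $A\subseteq[M]$, call $v_A=\sum_{i\in A}u_i$ a *vertex*. For $A\ne[M]$, let $i(A)$ be the smallest index outside $A$. Let $h$ be the Huber function with $h(0)=0$ whose gradient is the projection onto the ball of radius $2\sqrt M$. Define

$$
F(x)=h(x)-\sum_{i=1}^M\Psi(t_i(x))-\kappa\sum_{A\ne[M]}\Lambda_{u_{i(A)}}(x-v_A).
$$

The terms of the last sum have disjoint supports.

Let $P_j$ project onto the orthogonal complement of $u_1,\dots,u_{j-1}$. For $j\le M$, call $x$ *$j$-blind* if

$$
|\langle u_j,x\rangle|\le\tfrac12\|P_jx\|\qquad\text{and}\qquad|\langle u_i,x\rangle|\le\theta\|x\|\ \text{ for all }i>j.
$$

**Lemma 1.** *The function $F$ is $5$-smooth, and $F(0)-\inf F\le M$. At every $j$-blind point, $\|\nabla F(x)\|\ge\kappa/2$ and*

$$
\nabla F(x)\in c_j(x)u_j+\operatorname{span}\{x,u_1,\dots,u_{j-1}\},\tag{5}
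$$

*where $c_j(x)=-\psi(t_j(x))-\kappa\varphi(\|x-v_{[j-1]}\|)$ is $3$-Lipschitz and takes values in $[-2,0]$.*

*Proof.* The gradient of the first sum is

$$
\sum_i\psi(t_i)u_i-\theta\Big(\sum_i\psi(t_i)\Big)\frac{x}{\sqrt{1+\|x\|^2}}.\tag{6}
$$

Its Lipschitz constant is at most $2(1+\theta\sqrt M)^2+\theta M\le3$. The other two parts of $F$ are $1$-smooth. Also $F(0)=0$ and $F(x)\ge h(x)-\sqrt M\|x\|-\kappa/4\ge-M$.

Suppose that a $j$-blind point $x$ lies within $1/4$ of $v_A$. Then $\langle u_i,x\rangle\ge3/4>\theta\|x\|$ for $i\in A$, so $A\subseteq[j]$. If $j\in A$, then $\|P_jx\|\le5/4$, which contradicts blindness. Thus $A\subseteq[j-1]$. Since $\psi(t_i(x))=0$ for $i>j$, differentiation gives (5). The properties of $c_j$ follow from its formula.

It remains to bound the gradient from below. If $\|x\|>2\sqrt M$, then $\|\nabla F(x)\|\ge\sqrt M-\theta M\ge\kappa/2$. Otherwise, put

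$$
R(x)=x-\sum_i\psi(\langle u_i,x\rangle)u_i.
$$

Because $|t-\psi(t)|=\operatorname{dist}(t,\{0,1\})$, the norm $\|R(x)\|$ is the distance from $x$ to the nearest vertex. By (6), the gradient of the first two parts of $F$ differs from $R(x)$ by at most $2\theta\sqrt{M(1+4M)}+\theta M\le\kappa/2$.

If $\|R(x)\|\ge1/8$, then $\|\nabla F(x)\|\ge1/8-1/32-\kappa/2\ge\kappa/2$. If not, $x$ is within $1/8$ of some $v_A$ with $A\subseteq[j-1]$. With $u=u_{i(A)}$, the last part of $F$ has gradient $-\kappa u$ there, and $\langle R(x),u\rangle=-|\langle u,x\rangle|\le0$. Hence $\langle\nabla F(x),u\rangle\le-\kappa/2$. □

### B. Heterogeneity That Survives Differencing

A constant offset in a client's gradient hides $u_j$ from a push, but cancels in a pull. We need a bounded, smooth perturbation that does not cancel at any distance.

Let $o_1,\dots,o_d$ be a uniformly random orthonormal basis, and let $\chi_1,\dots,\chi_d$ be independent uniform phases. Define

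$$
\Gamma(x)=\frac1d\sum_{p=1}^d\cos\big(\sqrt d\,\langle o_p,x\rangle+\chi_p\big).
$$

Every realization is $1$-smooth with $\|\nabla\Gamma\|\le1$. The law of $\Gamma$ is invariant under translations, rotations and a change of sign.

**Lemma 2.** *Fix $x,x'$, and let $\Pi$ project onto $(x-x')^\perp$. The law of $(\Pi\nabla\Gamma(x),\Pi\nabla\Gamma(x'))$ is invariant under rotations of $(x-x')^\perp$. For an absolute $c_0>0$, the inequality*

$$
\|\Pi(\nabla\Gamma(x)-\nabla\Gamma(x'))\|\ge c_0\min\{1,\|x-x'\|\}\tag{7}
$$

*holds with probability tending to one as $d\to\infty$, uniformly in $x,x'$.*

*Proof.* The first claim follows by translating $x$ to the origin. For the second, let $r=\|x-x'\|>0$, $\bar r=\min\{1,r\}$ and $\beta_p=\sqrt d\,\langle o_p,x'-x\rangle/r$. Then

$$
\nabla\Gamma(x)-\nabla\Gamma(x')=\frac2{\sqrt d}\sum_p\sin(r\beta_p/2)\cos(\chi'_p)\,o_p,
$$

where the $\chi'_p$ are uniform phases, independent of each other and of the basis. The squared norm is at least $4\bar r^2d^{-1}\sum_pX_p$, where

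$$
X_p=\min\{1,\sin^2(r\beta_p/2)/\bar r^2\}\cos^2\chi'_p\in[0,1].
$$

The density of $(\beta_1,\beta_2)$ converges pointwise to the standard Gaussian density, so the laws converge in total variation. For Gaussian $\beta_1$, the mean of $X_1$ is positive and continuous in $r$, with positive limits at $0$ and $\infty$. Thus, uniformly in $r$, $\mathbb EX_1$ is eventually bounded away from zero and $\operatorname{Cov}(X_1,X_2)\to0$. By exchangeability and Chebyshev's inequality, the norm is $\gtrsim\bar r$ with probability tending to one.

The component along $x-x'$ has second moment $(2/d)\,\mathbb E[\beta_1^2\sin^2(r\beta_1/2)]\le2\bar r^2/d$, because $\mathbb E\beta_1^2=1$ and $\mathbb E\beta_1^4\le3$. Removing it leaves (7). □

### C. Proof of Theorem 2

Put $\gamma=4\varepsilon/\kappa$, $D=\delta/(2\gamma)$ and $s=\sigma/(\gamma\sqrt E)$, so that $1+s^2\asymp S$ and $1+D^2+s^2\asymp B$. For a parameter $\ell\in[0,D]$ to be chosen later, set

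$$
\lambda=\frac{\gamma(5+\ell)}L,\qquad M=\Big\lfloor\frac{\kappa^2N}{16(5+\ell)}\Big\rfloor.
$$

Since $\ell\le\sqrt B$, the hypothesis gives $M\ge1$ and $M\gtrsim N/(1+\ell)$.

Let $w_0=0$, and let $Q$ be a uniformly random orthogonal matrix. Each client independently draws a uniform unit vector $\zeta$ and a copy of $\Gamma$, and holds

$$
f_k(w)=\gamma\lambda\big[F(x)+D\langle\zeta,x\rangle+\ell\,\Gamma(x)\big],\qquad x=Q^\top w/\lambda.
$$

Stochastic gradients add independent $\mathcal N(0,\sigma^2I/d)$ noise. Then $f(w)=\gamma\lambda F(x)$. The smoothness is at most $\gamma(5+\ell)/\lambda=L$, the gap is at most $\gamma\lambda M\le\Delta$, and the dissimilarity is at most $\gamma(D+\ell)\le\delta$.

We work in the coordinates $x$, divide reports by $\gamma$, and treat the output as one more model. Consider a request with models $x,x'$, taking $x'=x$ for a push. Up to a multiple of $x-x'$, its report at $x$ is $\nabla F(x)+\xi$, where

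$$
\xi=D\zeta+\ell\,\Pi\nabla\Gamma(x)+z,\qquad z\sim\mathcal N(0,s^2I/d).
$$

For a pull, define $\xi'$ and $z'$ in the same way at $x'$.

**Step 1: new directions are almost orthogonal.** Let $W$ be the span of all models sent and reports delivered so far. Let the history consist of these vectors, the restriction of $Q$ to $W$, the server's randomness, and the noise of all requests already sent.

Given the history, $Q$ maps $W^\perp$ onto $(QW)^\perp$ by a uniformly random isometry. This holds initially. It is preserved because new noise is independent of $Q$, and each model or report reveals the preimage or image of at most one further direction, which the history determines. Consequently, a new model lies in $W$ plus a uniformly random line in $W^\perp$.

Call these lines *fresh subspaces*. For each request, also call fresh the lines of $\zeta$, $z$ and $z'$, and the span of $\Pi\nabla\Gamma(x)$ and $\Pi\nabla\Gamma(x')$. Their total number is bounded independently of $d$.

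Each fresh subspace has dimension at most two. Given everything before it, its law is rotation invariant inside a subspace of bounded codimension. The expected squared projection of any earlier unit vector onto it is therefore $O(1/d)$.

Choose an orthonormal basis of each fresh subspace. For large $d$, the following hold together with probability at least $3/4$:

- The Gram matrix of these bases and $u_1,\dots,u_M$ is within $\theta/2$ of the identity in operator norm.
- Inequality (7) holds for every pull.
- Every $z$ and $z'$ has norm at least $s/2$.

We work on this event. The listed basis vectors and the $u_i$ are then linearly independent. For a vector $y$ in their span, let $|y|_*$ be the Euclidean norm of its coefficients.

**Step 2: one request reveals little.** For a push, $|c_j(x)|\le2$ and $|\xi|_*^2\ge D^2+s^2/4$.

For a pull, take real $a,a'$, and put $y=a\xi+a'\xi'$ and $\bar r=\min\{1,\|x-x'\|\}$. The components of $y$ in its fresh subspaces give

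$$
|y|_*\ge D|a+a'|,\qquad|y|_*\ge\frac s2\sqrt{a^2+a'^2},\qquad|y|_*\ge\ell\big(c_0\bar r|a'|-|a+a'|\big).
$$

Since $\ell\le D$, the first and third inequalities imply $\ell c_0\bar r|a'|\le2|y|_*$. By Lemma 1,

$$
|ac_j(x)+a'c_j(x')|\le\min\Big\{2|a+a'|+3\bar r|a'|,\ 2\sqrt2\sqrt{a^2+a'^2}\Big\}.
$$

Hence, for an absolute $C_1$, every request satisfies

$$
|ac_j(x)+a'c_j(x')|\le\rho\,|a\xi+a'\xi'|_*,\qquad
\rho^2=\begin{cases}C_1/(D^2+s^2)&\text{for a push, where }a'=0,\\ C_1/(\ell^2+s^2)&\text{for a pull.}\end{cases}\tag{8}
$$

A zero denominator means $\rho=\infty$, in which case (8) is not used.

**Step 3: all models are blind.** Divide time into stages, starting with stage $1$. A request belongs to the stage in which it is sent. The *load* of the current stage is the sum of $\rho^2$ over its delivered requests. The stage ends at the end of the first round in which its load exceeds $1/16$.

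During stage $j\le M$, let $V_j$ be the span of:

- $u_1,\dots,u_{j-1}$ and the fresh lines of all models so far;
- the vectors $\xi,\xi'$ of all requests from earlier stages;
- the vectors $c_j(x)u_j+\xi$ and $c_j(x')u_j+\xi'$ of the delivered requests of stage $j$.

Every $y\in V_j$ is $j$-blind while the load is at most $1/16$. To see this, delete the coefficients of $u_1,\dots,u_{j-1}$ from $y$ to obtain $\tilde y$. Its coefficients on $u_i$ vanish for $i>j$. Different requests use different fresh subspaces, so (8) and Cauchy–Schwarz bound its coefficient on $u_j$ by $|\tilde y|_*/4$. The Gram estimate now gives

$$
|\langle u_j,y\rangle|\le\Big(\frac14+\frac\theta2\Big)|\tilde y|_*,\qquad|\langle u_i,y\rangle|\le\frac\theta2|\tilde y|_*\ \ (i>j),\qquad\|P_jy\|\ge\sqrt{1-\theta/2}\,|\tilde y|_*.
$$

These inequalities imply blindness.

By induction, $W\subseteq V_j$ throughout stage $j$. Indeed, a new model adds only its fresh line, so it lies in $V_j$ and is blind. By (5), a report from this or an earlier stage lies in $V_j$ once it is delivered. At a change of stage, $V_j\subseteq V_{j+1}$.

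If fewer than $M$ stages end, the output is therefore blind, and $\|\nabla f(\hat w)\|\ge\gamma\kappa/2=2\varepsilon$.

To make the population finite, draw many independent perturbations $D\langle\zeta,\cdot\rangle+\ell\Gamma$ in advance and include each with both signs. This leaves $f$ unchanged. The interaction can be coupled with the one above unless two requests select the same pair, which has probability at most $1/4$ for a large population. If fewer than $M$ stages can end, we obtain $\mathbb E\|\nabla f(\hat w)\|^2\ge2\varepsilon^2$ on average over $Q$ and the population, and hence on some fixed problem.

**Step 4: counting stages.** In a completed stage, either pushes or pulls contribute load above $1/32$.

In the first case, $\gtrsim B$ pushes, and at least one, were both sent and delivered within the stage. It therefore lasted $\gtrsim\Omega+1+B/K$ rounds.

In the second case, the stage lasted at least $\omega+1$ rounds and consumed $\gtrsim\ell^2+S$ of the $JT$ pulls. There are thus $\lesssim T/(\omega+1+(\ell^2+S)/J)$ such stages.

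A mechanism that achieves error $\varepsilon^2$ must be able to complete $M$ stages. So, for every $\ell\in[0,D]$,

$$
T\gtrsim\frac N{1+\ell}\min\Big\{\Omega+1+\frac BK,\ \omega+1+\frac{\ell^2+S}J\Big\}.\tag{9}
$$

If $J=0$ or $\sqrt{H/J}\le2(\omega+1+S/J)$, then (9) with $\ell=0$ gives $T\gtrsim T^\star$.

Otherwise, squaring gives $HJ\ge4S$ and $H\ge4(\omega+1)$. Since $H\le\omega+1+B/J$, it follows that $HJ\le2B$. Hence $S\le B/2$ and $HJ\le4\delta^2/\varepsilon^2$. We may therefore take $\ell=(\kappa/16)\sqrt{HJ}\le D$. The minimum in (9) is then $\gtrsim H$, and $1+\ell\lesssim\sqrt{HJ}$. Thus $T\gtrsim N\sqrt{H/J}\gtrsim NU\ge T^\star$. □

## VI. CONCLUDING REMARKS

How few pulls does asynchronous federated learning need? For mechanisms that report gradients at one model per push and two per pull, Eq. (3) gives the worst-case answer at small target error, up to an absolute constant. Pulls begin to help once $\omega+1+S/J$ falls below the time that pushes need to measure one accurate gradient. Beyond that point, the cost of a step falls to $\sqrt{H/J}$, unless pull latency or local noise is the larger cost.

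The lower bound does not cover clients that evaluate gradients at further points, such as along a local trajectory. It also does not cover populations small enough for clients to return often. We leave the corresponding tradeoffs open.
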